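\documentclass[12pt,oneside]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remarks}{\begin{quote}{\bf Remarks.\quad}\rm\small}{\end{quote}}
\def\demo#1{\par\medskip\noindent{\bf #1.}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\RR{\mathbb{R}}
\def\FF{\mathbb{F}}
\def\hh{\mathcal{H}}
\def\uu{\mathcal{U}}
\def\kk{\mathcal{K}}
\def\xx{\mathcal{X}}
\def\ip#1#2{\langle #1,#2\rangle}
\def\op#1#2{|#1\rangle\langle #2|}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Convex hull concentration for product states]{Convex hull concentration inequalities for quantum product states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}\normalsize
Talagrand's convex hull distance with cost $\psi$ has a natural extension to subspaces of a tensor product and outcomes of an arbitrary measurement. The paper proves that his exponential inequality holds in every quantum product state if $\int_0^1\psi''(\theta)\,d\theta/\theta\le1$. For sites of unrestricted finite dimension, a convex cost obeys a dimension-free bound, after scaling, if and only if $\int_0^1\psi(\theta)\theta^{-3}d\theta<\infty$. The quadratic cost just fails, and the loss on $n$ sites is exactly of order $\log n$. For commuting local observables with bounded overlap there is no such loss. In particular, Talagrand's inequality holds for the output of a quantum circuit on a product state, with a constant that depends only on the depth.
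\end{abstract}
\maketitle

\section{Introduction}\label{intro}

Let $\xx$ be a finite set. Call $\psi:[0,1]\to\RR^+$ a \emph{cost} if it is continuous and convex, with $\psi(0)=0=\psi'(0)$. For $x\in\xx^n$ and a nonempty $A\subseteq\xx^n$, let $\uu(x,A)$ consist of those $S\subseteq\{1,\dots,n\}$ for which some point of $A$ agrees with $x$ outside $S$. Let $\kk(x,A)$ be the convex hull of the indicator vectors of these sets, and put
\begin{equation}\label{defF}
F_\psi(x,A):=\min_{\xi\in\kk(x,A)}\sum_{i\le n}\psi(\xi_i),
\qquad D(x,A):=\min_{\xi\in\kk(x,A)}|\xi|,
\end{equation}
where $|\xi|$ is the Euclidean norm. Talagrand (1995, Section 4) proved that, if $X$ has independent coordinates,
\begin{equation}\label{tal}
\PP\{X\in A\}\,\PP\exp F_\psi(X,A)\le1
\end{equation}
for $\psi(\theta)=\theta^2/4$, in which case $F_\psi=D^2/4$. (The symbol $\PP$ also denotes expectation.) He proved the same for the larger cost
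$$
\psi_1(\theta):=(1-\theta)\log(1-\theta)-(2-\theta)\log(1-\theta/2).
$$
Pollard (2006) asked what makes the proof work, and which costs admit a bound by some function of $\PP\{X\in A\}$. He reduced the induction to the inequalities of H\"older and Jensen, and obtained a sufficient condition in the form of a pointwise bound on $\psi''$.

This paper answers the question about costs when the product measure is replaced by a quantum product state. The answer differs from the classical one.

Let $\hh=\hh_1\otimes\dots\otimes\hh_n$ be a product of finite-dimensional Hilbert spaces, one for each \emph{site}. Let $\rho=\rho_1\otimes\dots\otimes\rho_n$, with each $\rho_i$ positive semidefinite and of trace one. A nonzero subspace $A$ of $\hh$, with orthogonal projection $P_A$, has probability $\rho(A):=\tr(\rho P_A)$. A \emph{measurement} is a finite family of nonzero positive semidefinite operators $N_x$ that sum to the identity. Its outcome $X$ has distribution $\PP\{X=x\}=\tr(\rho N_x)$. Neither $A$ nor the $N_x$ need have any product structure, and no commutation is assumed. Say that an operator \emph{acts on} $S$ if it is the tensor product of an operator on $\otimes_{i\in S}\hh_i$ with the identity. Define
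$$
\uu(x,A):=\{S: N_xOP_A\ne0\text{ for some operator $O$ acting on }S\}.
$$
These are the sets of sites at which a vector of $A$ can be altered so as to make the outcome $x$ possible. The set of all sites always qualifies. Define $\kk$, $F_\psi$ and $D$ as before. When $\rho$ is diagonal in a product basis, the $N_x$ project on the basis vectors, and $A$ is spanned by basis vectors, we recover the classical quantities.

Concentration for the Hamming distance is well understood in this setting. Osborne and Winter (2009) gave a blowing-up lemma for subspaces; see Beigi and Tomamichel (2026) for another proof and for applications. De Palma, Marvian, Trevisan and Lloyd (2021) extended Marton's transportation inequality to product states, and De Palma and Rouz\'e (2022) treated certain Gibbs states. The method of polynomial approximation (Kuwahara, Arad, Amico and Vedral 2017; Eldar and Harrow 2017) led Anshu and Metger (2023) to Gaussian tails on the scale $\sqrt n$ for shallow circuits. In all these results the metric is fixed in advance. The strength of \eqref{tal} is that the weights given to the sites may be chosen after $X$ has been seen. I know of no earlier quantum inequality with that feature.

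Write
$$
J(\psi):=\int_0^1\frac{\psi''(\theta)}{\theta}\,d\theta
=\psi'(1-)+\psi(1)+2\int_0^1\frac{\psi(\theta)}{\theta^3}\,d\theta,
$$
with $\psi''$ read as a measure on $(0,1)$ if $\psi$ is not smooth.

\begin{theorem}\label{main}
If $\psi$ is a cost with $J(\psi)\le1$ then
\begin{equation}\label{qtal}
\rho(A)\,\PP\exp F_\psi(X,A)\le1
\end{equation}
for every $n$, every product state, every nonzero subspace $A$ and every measurement.
\end{theorem}

\begin{corollary}\label{cor}
In the same generality:
\begin{enumerate}
\item[(i)] $\rho(A)\,\PP\exp\bigl((D(X,A)-1)_+^2/\log n\bigr)\le1$ for $n\ge2$.
\item[(ii)] Inequality \eqref{qtal} holds for $\psi(\theta)=\frac{p-2}{p(p-1)}\theta^p$, for each $p>2$.
\item[(iii)] Let $0<d\le m$. Suppose each outcome $x$ in a set $B$ has a set $T_x$ of at most $m$ sites such that $|S\cap T_x|\ge d$ for all $S\in\uu(x,A)$. Then $\rho(A)\,\PP\{X\in B\}\le\exp(-d^2/(4m))$.
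\end{enumerate}
\end{corollary}

For (i) take $\psi(\theta)=(\theta-n^{-1/2})_+^2/\log n$ and use the triangle inequality. For (iii) take $\psi(\theta)=a(\theta-a)_+$ with $a=d/(2m)$, so that $F_\psi\ge a(d-am)$ on $B$. All three costs have $J(\psi)=1$. Part (iii) is the form of Talagrand's inequality used for functions with small certificates, and it retains his constant.

The quadratic cost has $J=\infty$. Its exclusion is not a defect of the method.

\begin{theorem}\label{converse}
There is an absolute constant $c>0$ for which the following assertions hold. Each example consists of a pure product state, a subspace and a measurement, with no bound imposed on the dimensions of the $\hh_i$.
\begin{enumerate}
\item[(i)] If a cost has $\int_0^1\psi(\theta)\theta^{-3}d\theta=\infty$ then for every $t$ there is an example with $\rho(A)\ge c$ and $\PP\{F_\psi(X,A)\ge t\}\ge c$.
\item[(ii)] For every large enough $n$ there is an example on $n$ sites with $\rho(A)\ge c$ and $\PP\{D(X,A)^2\ge c\log n\}\ge c$.
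\end{enumerate}
\end{theorem}

Thus the $\log n$ in Corollary \ref{cor} is of the right order. Moreover, if the integral in (i) diverges then no positive multiple of $\psi$ obeys a bound by any function of $\rho(A)$ that is finite and decreasing on $(0,1]$. If it converges then some positive multiple obeys \eqref{qtal}, because replacing $\psi$ by its chord on $[1/2,1]$ gives a larger cost with $J<\infty$.

The logarithm disappears when both events are determined by commuting local observables.

\begin{theorem}\label{local}
Let $Y_1,\dots,Y_m$ be commuting Hermitian operators, with $Y_k$ acting on a set $S_k$ of at most $\alpha$ sites, and with each site in at most $\beta$ of the $S_k$, where $\alpha,\beta\ge1$. Let $X\in\RR^m$ be the outcome of their joint measurement in a product state. Then
$$
\PP\{X\in A\}\,\PP\{D(X,A)\ge t\}\le\exp\Bigl(-\frac{t^2}{30\alpha\beta}\Bigr)
$$
for all nonempty $A\subseteq\RR^m$ and $t\ge0$, where $D$ is the classical convex distance on the $m$ coordinates.
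\end{theorem}

Measuring each qubit after a circuit with $\ell$ layers of two-qubit gates is a case with $\alpha=\beta=2^\ell$. By Talagrand's usual deduction, the output $X\in\{0,1\}^n$ of such a circuit on a product state satisfies
$$
\PP\{|f(X)-\operatorname{median}f(X)|\ge t\}\le4\exp\bigl(-t^2/(30\cdot4^\ell)\bigr)
$$
for every convex $f$ on $\RR^n$ with Euclidean Lipschitz constant at most one.

A subspace has no cross sections on which to run the classical induction. The proof of Theorem \ref{main} uses instead the Cauchy--Schwarz inequality and the maximum principle. All the work on a single site is contained in the next lemma, which plays the part of Pollard's concavity lemma.

\begin{lemma}[Interpolation lemma]\label{interp}
Suppose $s>0$ and $0<\theta_0\le\dots\le\theta_{m-1}$, with $\sum_js/\theta_j\le1$. Put $r:=e^{-s/2}$ and $\Psi(w):=s\sum_{j<w}\theta_j$. Then there are functions $B$, $C$ and $p_w,q_w$ for $w=0,\dots,m$, analytic near the closed unit disc, such that
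\begin{enumerate}
\item[(i)] $|B|^2+|C|^2\le1$ and $|p_w|^2+|q_w|^2\le1$ on the unit circle;
\item[(ii)] $B(r)=0=q_w(r)$ and $|p_w(r)|^2\ge e^{-\Psi(w)}$;
\item[(iii)] $p_w(1-B)-q_wC$ is divisible by $z^w$.
\end{enumerate}
\end{lemma}

The important point is that $B$ and $C$ do not depend on $w$.

\begin{remarks}
\begin{enumerate}
\item The bound on $J(\psi)$ in Theorem \ref{main} cannot be raised, even classically. Take $\psi(\theta)=\lambda a(\theta-a)_+$ with $a=t/\sqrt\mu$, so that $J=\lambda$. Let the coordinates be Bernoulli$(\mu/n)$ and let $A=\{y:\sum y_i\le\mu-t\sqrt\mu\}$. If $\sum x_i\ge\mu+t\sqrt\mu$ then $F_\psi(x,A)\ge\lambda(t^2-t^3/\sqrt\mu)$. Let $n$, then $\mu$, then $t$ tend to infinity, to see that \eqref{qtal} forces $\lambda\le1$.
\item Ambainis, Kokainis and Vihrovs (2023) found a logarithmic gap between known and unknown query times in quantum search. That gap resembles the one in Theorem \ref{converse}, although their result is not used here.
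\item I do not know whether the logarithm is needed when all the sites are qubits.
\end{enumerate}
\end{remarks}

\section{Proof of Theorem \ref{main}}\label{mainproof}

\demo{Reduction to a pure state}
Choose unit vectors $v_i\in\hh_i\otimes\hh_i'$ whose reduced states are the $\rho_i$. Replace $\hh_i$ by $\hh_i\otimes\hh_i'$, and tensor $P_A$ and each $N_x$ with the identity. The probabilities do not change. Nor does $\uu(x,A)$, because an operator on the doubled sites of $S$ is a sum of operators $O\otimes O'$ with $O$ acting on $S$. We may therefore assume that $\rho$ is the projection on $v=v_1\otimes\dots\otimes v_n$. Write $\Pi_i$ for the projection on $v_i$ at site $i$, and $\Pi_i^\perp:=I-\Pi_i$. As in the polynomial method, the idea is to compare $\prod_i\Pi_i$ with operators that involve few sites.

\demo{Reduction to integer weights}
For $0<a<\psi'(1-)$ put $\theta(a):=\inf\{\theta:\psi'(\theta+)\ge a\}$. Then
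$$
\psi(\theta)=\int(\theta-\theta(a))_+\,da\qquad\text{and}\qquad J(\psi)=\int\frac{da}{\theta(a)}.
$$
Both integrands decrease in $a$. Ignore the trivial case $\psi=0$. Fix a small $s>0$, and let $\theta_j:=\theta((j+1)s)$ for those $j=0,\dots,m-1$ with $(j+1)s<\psi'(1-)$. Comparison with Riemann sums gives $\sum_js/\theta_j\le1$ and
$$
\psi(\theta)-s\le s\sum\nolimits_j(\theta-\theta_j)_+=\max_{0\le w\le m}\bigl(sw\theta-\Psi(w)\bigr).
$$
Here $\Psi$ is the function from Lemma \ref{interp}, extended by linear interpolation to a convex function on $[0,m]$. Write $w(S)$ for $\sum_{i\in S}w_i$. By the minimax theorem,
$$
F_\psi(x,A)-ns\le\max_{w\in[0,m]^n}\Bigl(s\min_{S\in\uu(x,A)}w(S)-\sum\nolimits_i\Psi(w_i)\Bigr).
$$
Round a maximizer down. For each $x$ we get integers $w_i=w_i(x)$ in $[0,m]$ and an integer $d_x\ge0$ for which
\begin{equation}\label{weights}
\begin{gathered}
w(S)\ge d_x\quad\text{for all }S\in\uu(x,A),\\
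F_\psi(x,A)-2ns\le sd_x-\sum\nolimits_i\Psi(w_i).
\end{gathered}
\end{equation}

\demo{An analytic family of operators}
With the functions from Lemma \ref{interp}, define $L_{i,0}:=\Pi_i+B\Pi_i^\perp$ and $L_{i,1}:=C\Pi_i^\perp$, and
\begin{align}
M_x(z)&:=\prod\nolimits_i\bigl(p_{w_i}L_{i,0}+q_{w_i}L_{i,1}\bigr)\label{first}\\
&\phantom{:}=\prod\nolimits_i\Bigl(p_{w_i}I-\bigl(p_{w_i}(1-B)-q_{w_i}C\bigr)\Pi_i^\perp\Bigr).\label{second}
\end{align}
Put $f:=P_Av$, so that $\ip vf=\|f\|^2=\rho(A)$.

Expand the product \eqref{second}. The coefficient of $\prod_{i\in S}\Pi_i^\perp$ is divisible by $z^{w(S)}$, and $N_x^{1/2}\prod_{i\in S}\Pi_i^\perp f=0$ unless $S\in\uu(x,A)$. By \eqref{weights}, the function
$$
\phi_x(z):=z^{-d_x}N_x^{1/2}M_x(z)f
$$
is therefore analytic near the closed disc.

Next expand \eqref{first} as $\sum_\sigma c_x(\sigma)L_\sigma$, where $\sigma$ ranges over $\{0,1\}^n$ and $L_\sigma:=\prod_iL_{i,\sigma_i}$. Only the scalars $c_x(\sigma)$ depend on $x$. On the unit circle, property (i) gives $\sum_\sigma|c_x(\sigma)|^2\le1$ and $\sum_\sigma L_\sigma^*L_\sigma\le I$. By Cauchy--Schwarz,
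$$
\sum_x\|\phi_x(z)\|^2\le\sum_x\sum_\sigma\|N_x^{1/2}L_\sigma f\|^2=\sum_\sigma\|L_\sigma f\|^2\le\rho(A)\qquad\text{for }|z|=1.
$$
The left-hand side is subharmonic, so the bound also holds at $z=r$. There property (ii) gives $M_x(r)f=\rho(A)\bigl(\prod_ip_{w_i}(r)\bigr)v$, and hence
$$
\|\phi_x(r)\|^2\ge\rho(A)^2\,\PP\{X=x\}\exp\Bigl(sd_x-\sum\nolimits_i\Psi(w_i)\Bigr).
$$
Sum over $x$ and use \eqref{weights} to get $\rho(A)\,\PP\exp F_\psi(X,A)\le e^{2ns}$. Let $s$ tend to zero. \qed

\section{Proof of the Interpolation Lemma}\label{interpproof}

Let $\omega$ be the probability measure on the unit circle with density $(1-r^2)/|1-rz|^2$ with respect to the uniform distribution. Integration against $\omega$ evaluates a harmonic function at $r$. The numbers $k_j:=\sqrt{s/\theta_j}$ decrease, and $\sum_jk_j^2\le1$. Define
$$
K(z):=\sum_{j<m}k_jz^j,\qquad E(z):=\frac{(1-rz)K(z)}{\sqrt{1-r^2}},
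$$
so that $\int|E|^2d\omega=\sum_jk_j^2$.

\demo{Construction of $B$ and $C$}
Let $G$ be the polynomial with $\operatorname{Re}G=|E|^2+1-\sum_jk_j^2$ on the circle and with $G(r)$ real. Then $G(r)=1$, and $\operatorname{Re}G\ge0$ on the closed disc. Put
$$
B:=\frac{G-1}{G+1},\qquad C:=(1-B)E.
$$
We have $B(r)=0$, and $1-|B|^2=|1-B|^2\operatorname{Re}G\ge|C|^2$ on the circle.

\demo{A renewal estimate}
Define $u_j$ by $\sum_ju_jz^j=1/((1-z)K(z))$. With $k_m:=0$,
$$
(1-z)K(z)=k_0-\sum\nolimits_{1\le j\le m}(k_{j-1}-k_j)z^j,
$$
which shows that every $u_j$ is nonnegative. Also $\sum_{i\le j}u_ik_{j-i}=1$. Because the $k_j$ decrease, it follows that
\begin{equation}\label{renewal}
u_0+\dots+u_j\le1/k_j\qquad\text{for }j<m.
\end{equation}
Define $g_j$ by
$$
\sum_jg_jz^j=\frac{1-r^2}{(1-rz)(r-z)K(z)}
=\Bigl(\sum_ju_jz^j\Bigr)(1-z)\sum_j2\sinh\bigl(\tfrac12(j+1)s\bigr)z^j .
$$
After multiplication by $1-z$, the last series has its $j$th coefficient between $0$ and $s\cosh((j+1)s/2)$. By \eqref{renewal}, $0\le g_j\le s\cosh(ws/2)/k_j$ for $j<w\le m$. Cauchy--Schwarz gives $(ws)^2\le\Psi(w)\sum_{j<w}s/\theta_j\le\Psi(w)$. Since $\cosh y\le e^{y^2/2}$,
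\begin{equation}\label{gsum}
\sum_{j<w}g_j^2\le\Psi(w)\cosh^2(ws/2)\le\Psi(w)e^{\Psi(w)/4}\le e^{\Psi(w)}-1.
\end{equation}

\demo{Construction of $p_w$ and $q_w$}
Put
$$
h(z):=\frac{r-z}{\sqrt{1-r^2}}\sum_{j<w}g_jz^j .
$$
Then $h(r)=0$, and $1-hE$ is divisible by $z^w$. On the circle $|r-z|=|1-rz|$, so $\int|h|^2d\omega=\sum_{j<w}g_j^2$. By the Fej\'er--Riesz theorem, the strictly positive trigonometric polynomial $1+|h|^2$ equals $|Q|^2$ on the circle, for a polynomial $Q$ with no zeros in the closed disc. Take $p_w:=1/Q$ and $q_w:=h/Q$.

Property (i) is now clear. Property (iii) holds because
$$
p_w(1-B)-q_wC=(1-B)(1-hE)/Q.
$$
For (ii), use Jensen's inequality and \eqref{gsum}:
$$
|Q(r)|^2\le\int|Q|^2d\omega=1+\sum\nolimits_{j<w}g_j^2\le e^{\Psi(w)}.\eqno\qed
$$

\demo{A special case}
If the weights take only the values $0$ and $1$ there is a better choice. With $u:=r^2$, take $B=r(r-z)/(1-rz)$, $C=\sqrt{1-u}$, $p_0=1$, $q_0=0$ and
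$$
p_1=\frac{r+(1-u)z}{\sqrt{2-u}},\qquad q_1=\frac{\sqrt{1-u}\,(r-z)}{\sqrt{2-u}}.
$$
Properties (i) through (iii) hold with $e^{-\Psi(1)}=u(2-u)$. The argument of Section \ref{mainproof} then gives \eqref{qtal} for
$$
\psi(\theta)=\bigl((1-\theta)\log u+\log(2-u)\bigr)_+,\qquad0<u<1.
$$
The supremum of these costs over $u$ is exactly $\psi_1$. Thus the positive part of each tangent to Talagrand's cost satisfies the quantum inequality, although $\psi_1$ itself does not.

\section{Proof of Theorem \ref{converse}}\label{converseproof}

Both assertions come from one construction.

\begin{lemma}\label{example}
There is an absolute $c>0$ with the following property. Let $L\ge1$ and $b_1\ge b_0:=3^{8L}$ be integers. On at most $1024b_1^4+4L$ sites there exist a pure product state, a subspace $A$ with $\rho(A)\ge c$, and a measurement whose outcome is, with probability at least $c$, an $x$ of the following kind. There are disjoint sets of sites $T_0$ and $T_{b_0},\dots,T_{b_1}$, depending on $x$, with $|T_0|=4L$ and $|T_b|=32b$, such that each $S\in\uu(x,A)$ either contains more than $L$ sites of $T_0$ or meets every one of $T_{b_0},\dots,T_{b_1}$.
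\end{lemma}

For such an $x$, any probability measure on $\uu(x,A)$ gives mass at least $1/2$ to one of the two alternatives. Convexity of $\psi$ then implies
$$
F_\psi(x,A)\ge\min\Bigl(4L\,\psi(1/8),\ \sum_{b=b_0}^{b_1}32b\,\psi\bigl(1/(64b)\bigr)\Bigr).
$$
If $\int_0^1\psi(\theta)\theta^{-3}d\theta=\infty$ then $\psi(1/8)>0$ and $\sum_bb\,\psi(1/(64b))=\infty$. Choose $L$ large and then $b_1$ large to get (i). For $\psi(\theta)=\theta^2$ and $b_1=b_0^2$, the bound is at least $L/16$ and there are at most $3^{72L}$ sites. Add one-dimensional sites as needed, and decrease $c$, to get (ii).

It remains to prove the Lemma. The plan is to find vectors $f$ and $g$ that both overlap a product vector, and to perturb the operator $\op fg$ so that it annihilates every operator that misses some $T_b$. The sites of $T_0$ then serve to turn the perturbation into a change of the vectors. Inner products are linear in the second argument, and $\op fg$ is the map $h\mapsto\ip ghf$.

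\demo{Step 1: two vectors}
Take blocks of \emph{slots}, block $b$ having $32b$ slots, for $b_0\le b\le b_1$. Let $\ell$ be the number of blocks. There are at most $32b_1^2$ slots. Put $n:=1024b_1^4$.

Work for the moment with polynomials in $z_1,\dots,z_n$, one variable for each site, with the inner product that makes the monomials $z^\kappa/\sqrt{\kappa!}$ orthonormal. The adjoint of $a_i:=\partial/\partial z_i$ is multiplication by $z_i$. Define
$$
y_0:=n^{-1/2}\sum\nolimits_iz_i,\qquad a:=n^{-1/2}\sum\nolimits_ia_i,\qquad\epsilon_i:=\sqrt n\,a_i-a.
$$
The vectors $e_k:=y_0^k/\sqrt{k!}$ are orthonormal, with $ae_k=\sqrt k\,e_{k-1}$ and $\epsilon_ie_k=0$. Also $\sum_i\epsilon_i=0$.

Put $\mu:=2b_1$ and $M:=\mu^2$, and let $\pi_k$ be the Poisson$(M)$ probabilities. In the completion of the space of polynomials,
$$
v:=\sum\nolimits_k\sqrt{\pi_k}\,e_k=\exp(\mu y_0-M/2)
$$
is a product unit vector. Define
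$$
f:=\sum_{k\le M}\sqrt{\pi_k}\,e_k,\qquad g:=\sum_{M+4\mu\le k\le M+5\mu}\sqrt{\pi_k}\,e_k .
$$
Both have norm at most one. By the central limit theorem there is an absolute $c_0>0$ for which $\ip vf\ge c_0$ and $\ip vg\ge c_0$.

On finite sums of operators $\op{f'}{g'}$, with $f'$ and $g'$ polynomials, define the commuting maps
$$
\nabla_iZ:=\sqrt n\,(Za_i-a_iZ),\qquad\nabla Z:=Za-aZ.
$$
For $j\le M+4\mu$, the function $g^{(j)}:=g/y_0^j$ is a polynomial. Put $Z_0:=\op fg$ and
$$
Z_j:=\sum_{i=0}^M\binom{j+i-1}{i}\op{a^if}{g^{(j+i)}}\qquad\text{for }1\le j\le2\ell.
$$
Because $a^*g^{(j)}=g^{(j-1)}$ and $a^{M+1}f=0$, Pascal's rule gives $\nabla Z_j=Z_{j-1}$.

Write $M':=M+3\mu$. For $j\le2\ell\le\mu$,
$$
\|a^if\|^2\,\|g^{(j+i)}\|^2\le\frac{M(M-1)\cdots(M-i+1)}{(M')^j\,M'(M'-1)\cdots(M'-i+1)}\le(M')^{-j}(M/M')^i .
$$
Summation of a binomial series shows that
\begin{equation}\label{Zbound}
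\sum_i\binom{j+i-1}{i}\|a^if\|\,\|g^{(j+i)}\|\le\bigl(\sqrt{M'}-\sqrt M\bigr)^{-j}\le1.
\end{equation}

\demo{Step 2: the perturbation}
Let $x=(x_k)$ assign a site to each slot $k$. Under $\QQ$, let the $x_k$ be independent and uniform on $\{1,\dots,n\}$. Define
$$
\Lambda_x:=\prod_b\Bigl(\mathop{\rm average}_{k\ne k'\text{ in block }b}\nabla_{x_k}(2\nabla-\nabla_{x_{k'}})\Bigr)Z_{2\ell},
$$
with averages over ordered pairs. Put $T_b:=\{x_k:k\text{ in block }b\}$. If an operator $O$ on polynomials commutes with $a_i$ then $\tr(O\nabla_iZ)=0$ for every $Z$. Consequently
\begin{equation}\label{kill}
\tr(O\Lambda_x)=0\quad\text{if $O$ acts on a set that is disjoint from some }T_b.
\end{equation}

With $\eta_k:=\nabla_{x_k}-\nabla$, the factor for block $b$ is the average of $(\nabla+\eta_k)(\nabla-\eta_{k'})$. The linear terms cancel, leaving
$$
\nabla^2-\binom{32b}{2}^{-1}\sum\nolimits_{k<k'}\eta_k\eta_{k'}.
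$$
Now $\eta_kZ=Z\epsilon_{x_k}-\epsilon_{x_k}Z$, and $\epsilon_iZ_j=0$. Expansion of the product therefore gives
\begin{equation}\label{expand}
\Lambda_x=\op fg+\sum_{j\ge2}Z_jE_{j,x},\qquad E_{j,x}:=\sum_{|W|=j}c_W\prod_{k\in W}\epsilon_{x_k}.
\end{equation}
Here $W$ ranges over the sets of slots that meet each block in zero or two slots, and $c_W$ is the product of $-\binom{32b}2^{-1}$ over the blocks that $W$ meets.

For a random vector $g_x$ define
$$
[g_\cdot]^2:=\sup_{\|h\|\le1}\QQ|\ip{g_x}h|^2,
$$
the operator norm of $\QQ\op{g_x}{g_x}$. I claim that, for each polynomial $g'$ in $y_0$,
\begin{equation}\label{weak}
[E_{j,\cdot}^*g']^2\le j!\,\gamma_j\|g'\|^2\qquad\text{where }\gamma_j:=\sum_{|W|=j}c_W^2 .
\end{equation}
The $\epsilon_{x_k}$ are independent with mean zero, so different sets $W$ make orthogonal contributions to $\ip{E_{j,x}^*g'}h$. Complete $y_0$ to a system $y_0,\dots,y_{n-1}$ by a real orthogonal change of variables, which preserves the inner product. Then $\epsilon_{x_k}^*$ is multiplication by a random linear form in $y_1,\dots,y_{n-1}$, whose coefficients have the identity as covariance matrix. Thus, for $|W|=j$,
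$$
\QQ\Bigl|\Bigl\langle\prod_{k\in W}\epsilon_{x_k}^*g',h\Bigr\rangle\Bigr|^2=\sum_{|\kappa|=j}\frac{j!}{\kappa!}|\ip{y^\kappa g'}h|^2,
$$
with $y^\kappa$ ranging over monomials in $y_1,\dots,y_{n-1}$. The vectors $y^\kappa g'$ are orthogonal, with squared norms $\kappa!\|g'\|^2$. Bessel's inequality gives \eqref{weak}.

To bound the $\gamma_j$, use $\binom{32b}2\ge256b^2$ and $\prod_{b\ge1}(1+y^2/b^2)=\sinh(\pi y)/(\pi y)\le e^{\pi y}$. For $u>0$,
$$
\sum_{j\ge2}\gamma_j(2u)^j\le\prod_{b\ge b_0}\Bigl(1+\frac{u^2}{64b^2}\Bigr)-1
\le\Bigl(\sum_{b\ge b_0}\frac{u^2}{64b^2}\Bigr)e^{\pi u/8}\le\frac{u^2e^{u/2}}{32b_0}.
$$
Integrate against $e^{-u}du$ to get $\sum_{j\ge2}2^jj!\gamma_j\le1/(2b_0)$. By Cauchy--Schwarz,
$$
\sum\nolimits_{j\ge2}\sqrt{j!\gamma_j}\le b_0^{-1/2}=81^{-L}.
$$
Notice that this bound does not depend on $b_1$.

Combine it with \eqref{Zbound}, \eqref{expand} and \eqref{weak}, and rescale the two vectors in each term of rank one. The result is a finite representation
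\begin{equation}\label{rep}
\begin{gathered}
\Lambda_x=\op fg+\sum\nolimits_\tau\op{f_\tau}{g_{\tau,x}},\\
\sum\nolimits_\tau\|f_\tau\|^2\le81^{-L},\qquad\sum\nolimits_\tau[g_{\tau,\cdot}]^2\le81^{-L},
\end{gathered}
\end{equation}
in which the $f_\tau$ do not depend on $x$.

\demo{Step 3: hiding the index $\tau$}
Let $T_0$ be a set of $4L$ new sites. I will construct on them a product unit vector $o$ and vectors $\zeta_\tau,\zeta'_\tau$ such that, for every operator $R$ acting on at most $L$ sites,
\begin{equation}\label{hide}
\ip{\zeta'_\tau}{R\zeta_{\tau'}}=\delta_{\tau\tau'}\ip o{Ro},\qquad\ip o{R\zeta_\tau}=0=\ip{\zeta'_\tau}{Ro}.
\end{equation}
Moreover, each of the families $\{\zeta_\tau\}$ and $\{\zeta'_\tau\}$ will be orthogonal, with squared norms at most $81^L$. The construction is a signed version of the secret sharing scheme of Shamir (1979).

For $V\subseteq T_0$ with $|V|\le L$, put
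$$
\nu(V):=\sum_{V\subseteq W\subseteq T_0,\ |W|\le L}(-1)^{|W\setminus V|}.
$$
Then $\sum_V|\nu(V)|\le3^{4L}=81^L$. If $|S|\le L$, M\"obius inversion gives
\begin{equation}\label{mobius}
\sum\nolimits_V\nu(V)\chi(V\cap S)=\chi(S)
\end{equation}
for every function $\chi$ on the subsets of $S$. Indeed, the sum over $V\subseteq W$ vanishes unless $W\subseteq S$.

Identify $T_0$ with a subset of a large finite field $\FF$, and give the pairs $(\tau,V)$ distinct labels in $\FF$. Each new site has an orthonormal basis indexed by $\FF\cup\{*\}$. Let $o$ be the basis vector with $*$ at every site. Consider the $|\FF|^L$ polynomials $Q$ over $\FF$, of degree at most $L$, whose coefficient of degree $L$ is the label of $(\tau,V)$. Let $e(\tau,V,Q)$ be the basis vector with $*$ on $V$ and $Q(i)$ at each $i\notin V$. Define
$$
\zeta_\tau:=\sum\nolimits_{V,Q}\bigl(|\nu(V)|/|\FF|^L\bigr)^{1/2}e(\tau,V,Q),
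$$
and define $\zeta'_\tau$ in the same way with the sign of $\nu(V)$ inserted.

Distinct triples have distinct polynomials, so their words agree in at most $2L$ places. Each word agrees with that of $o$ in at most $L$ places. An operator $R$ acting on $S$, with $|S|\le L$, therefore has no off-diagonal entries among these vectors. The values of a uniformly chosen $Q$ at any $L$ points are independent and uniform. Hence the average over $Q$ of the diagonal entries has the form $\chi(V\cap S)$, with $\chi(S)=\ip o{Ro}$. Equality \eqref{mobius} now gives \eqref{hide}.

\demo{Step 4: the example}
Define
$$
\tilde f:=f\otimes o+\sum\nolimits_\tau f_\tau\otimes\zeta_\tau,\qquad
\tilde g_x:=g\otimes o+\sum\nolimits_\tau g_{\tau,x}\otimes\zeta'_\tau .
$$
By \eqref{rep} and orthogonality, $\|\tilde f\|^2\le2$. Resolving a test vector along $o$ and the $\zeta_\tau'$, and using Cauchy--Schwarz, we also get
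$$
[\tilde g_\cdot]^2\le\|g\|^2+\sum\nolimits_\tau[g_{\tau,\cdot}]^2\|\zeta'_\tau\|^2\le2.
$$
If $O$ acts on the original sites and $R$ acts on at most $L$ sites of $T_0$, then \eqref{rep} and \eqref{hide} give
\begin{equation}\label{element}
\ip{\tilde g_x}{(O\otimes R)\tilde f}=\ip o{Ro}\tr(O\Lambda_x).
\end{equation}

Only finitely many polynomials appear in $\tilde f$ and the $\tilde g_x$. Let $\hh_i$ consist of the polynomials in $z_i$ up to a degree large enough to accommodate them. An operator on $\otimes_{i\in S}\hh_i$ extends by zero to all polynomials in those variables, so \eqref{kill} still applies. The normalized projection $v'$ of $v$ on $\otimes_i\hh_i$ is a product vector. Take $v'\otimes o$ as the state. Its inner products with $\tilde f$ and with each $\tilde g_x$ are at least $c_0$.

Let $A$ be spanned by $\tilde f$, so that $\rho(A)\ge c_0^2/2$. Call $x$ \emph{good} if the $x_k$ are distinct. By the choice of $n$, the good $x$ have $\QQ$-probability at least $1/2$. For good $x$ put
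$$
N_x:=\tfrac12\QQ\{x\}\,\op{\tilde g_x}{\tilde g_x}.
$$
These operators sum to at most $I$; complete them to a measurement with one more outcome. The outcome is good with probability at least $c_0^2/4$. For good $x$ the sets $T_b$ are disjoint and have the required sizes. By \eqref{kill} and \eqref{element}, a set that contains at most $L$ sites of $T_0$ and misses some $T_b$ does not belong to $\uu(x,A)$. \qed

\section{Proof of Theorem \ref{local}}\label{localproof}

The argument combines the self-bounding property of $D^2$, as used by Boucheron, Lugosi and Massart (2009), with the method of Davies (1989) for bounding a semigroup. Complex interpolation of such bounds appears in Coulhon and Sikora (2008). Here the generator has integer spectrum, which lets a bound for short times be carried to infinite time.

Purify as in Section \ref{mainproof}, and keep the notation $v$ and $\Pi_i^\perp$. Put $\Gamma_i:=\{k:i\in S_k\}$ and $\lambda:=1/(10\alpha\beta)$. For $x$ in the product of the spectra of the $Y_k$, define
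$$
\phi(x):=\lambda\min\bigl(D(x,A),t\bigr)^2 .
$$
Let $\phi_i(x)$ be the minimum of $\phi(x')$ over those $x'$ in the same product that agree with $x$ outside $\Gamma_i$, and put $\delta_i:=\phi-\phi_i$.

For such $x'$ we have $D(x,A)^2\le D(x',A)^2+|\Gamma_i|$, so that $0\le\delta_i\le\lambda\beta\le1/10$. If $D(x,A)=0$ then all the $\delta_i(x)$ vanish. Otherwise let $w$ be the unit vector in the direction of the shortest vector of $\kk(x,A)$. Then $w(S)\ge D(x,A)$ for all $S\in\uu(x,A)$, which implies $D(x',A)\ge D(x,A)-w(\Gamma_i)$. Hence $\delta_i(x)\le2\lambda t\,w(\Gamma_i)$, and
\begin{equation}\label{self}
\sum_i\delta_i(x)^2\le4\lambda^2t^2\beta\sum_i\sum_{k\in\Gamma_i}w_k^2\le4\lambda^2t^2\alpha\beta .
\end{equation}

Define the commuting operators $\Phi:=\phi(Y)$ and $\Delta_i:=\delta_i(Y)$. The difference $\Phi-\Delta_i$ is a function of the $Y_k$ with $k\notin\Gamma_i$, so it commutes with $\Pi_i^\perp$. For every vector $h$, therefore,
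\begin{align*}
\operatorname{Re}\ip h{e^\Phi\Pi_i^\perp e^{-\Phi}h}
&=\operatorname{Re}\ip{\Pi_i^\perp e^{\Delta_i}h}{\Pi_i^\perp e^{-\Delta_i}h}\\
&=\|\Pi_i^\perp\cosh(\Delta_i)h\|^2-\|\Pi_i^\perp\sinh(\Delta_i)h\|^2
\ge-1.01\|\Delta_ih\|^2 .
\end{align*}
Put $H:=\sum_i\Pi_i^\perp$. By \eqref{self}, the Hermitian part of $e^\Phi He^{-\Phi}$ is at least $-4.04\lambda^2t^2\alpha\beta$. Differentiation of $\|e^\Phi e^{-\tau H}e^{-\Phi}h\|^2$ in $\tau$ then gives
$$
\|e^\Phi e^{-\tau H}e^{-\Phi}\|\le\exp(5\lambda^2t^2\alpha\beta)\qquad\text{for }0\le\tau\le\log3 .
$$

Let $P$ and $P'$ be the spectral projections for the events $\{X\in A\}$ and $\{D(X,A)\ge t\}$. We may assume that both have positive probability. The operator $\Phi$ equals $0$ on the range of $P$ and $\lambda t^2$ on the range of $P'$. The eigenvalues of $H$ are nonnegative integers, and its kernel is spanned by $v$. Thus
$$
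G(z):=\frac{\ip{P'v}{z^HPv}}{\|P'v\|\,\|Pv\|}
$$
is a polynomial, bounded by one on the unit disc, with $G(0)=\|P'v\|\,\|Pv\|$. For $1/3\le z\le1$,
$$
|G(z)|\le\exp(-\lambda t^2+5\lambda^2t^2\alpha\beta)=\exp\bigl(-t^2/(20\alpha\beta)\bigr).
$$

The map $z\mapsto\sqrt{(1-3z)/(3-z)}$ takes the disc slit along $[1/3,1]$ onto the right half-disc. It takes the slit to the diameter and the origin to $1/\sqrt3$. The harmonic measure of the slit at the origin is therefore $1-(4/\pi)\arctan(1/\sqrt3)=1/3$. Because $\log|G|$ is subharmonic,
$$
\PP\{X\in A\}\,\PP\{D(X,A)\ge t\}=G(0)^2\le\exp\bigl(-t^2/(30\alpha\beta)\bigr).\eqno\qed
$$

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Ambainis, A., M. Kokainis, and J. Vihrovs (2023). Improved algorithm and lower bound for variable time quantum search. arXiv:2302.06749.

Anshu, A. and T. Metger (2023). Concentration bounds for quantum states and limitations on the QAOA from polynomial approximations. \emph{ITCS 2023}. arXiv:2209.02715.

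Beigi, S. and M. Tomamichel (2026). Strong converses for quantum channel capacities from blowing-up lemmata. arXiv:2609.11771.

Boucheron, S., G. Lugosi, and P. Massart (2009). On concentration of self-bounding functions. \emph{Electronic Journal of Probability 14}, 1884--1899.

Coulhon, T. and A. Sikora (2008). Gaussian heat kernel upper bounds via the Phragm\'en--Lindel\"of theorem. \emph{Proceedings of the London Mathematical Society 96}, 507--544.

Davies, E. B. (1989). \emph{Heat Kernels and Spectral Theory}. Cambridge University Press.

De Palma, G., M. Marvian, D. Trevisan, and S. Lloyd (2021). The quantum Wasserstein distance of order 1. \emph{IEEE Transactions on Information Theory 67}, 6627--6643.

De Palma, G. and C. Rouz\'e (2022). Quantum concentration inequalities. arXiv:2106.15819.

Eldar, L. and A. W. Harrow (2017). Local Hamiltonians whose ground states are hard to approximate. \emph{FOCS 2017}, 427--438.

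Kuwahara, T., I. Arad, L. Amico, and V. Vedral (2017). Local reversibility and entanglement structure of many-body ground states. \emph{Quantum Science and Technology 2}, 015005.

Osborne, T. J. and A. Winter (2009). A quantum generalisation of Talagrand's inequality. Posted in Osborne's online research notes.

Pollard, D. (2006). A note on Talagrand's convex hull concentration inequality. arXiv:math/0611770.

Shamir, A. (1979). How to share a secret. \emph{Communications of the ACM 22}, 612--613.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'I.H.\'E.S. 81}, 73--205.

\endgroup
\end{document}
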